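# The Cost of Deterministically Unifying Two Black-Box Monotone Algorithms for Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Running two algorithms and keeping the better solution is a basic step in approximation, but it can destroy the monotonicity on which truthfulness depends. Mu'alem and Nisan showed that the step is safe for bitonic algorithms. Azar and Gamzu gave a substitute for algorithms that approximate sub-instances with disjoint sets of agents. We show that there is no general black-box substitute with constant loss.

We consider two monotone algorithms for a packing problem with $n$ single-parameter agents, such that the better of their outputs is always a $c$-approximation. A *unifier* is a deterministic procedure that may run both algorithms on arbitrary valuations and test sets for feasibility, and has no other access to the problem. We prove the following.

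1. For $2\le L\le \ln\ln n/(5\ln\ln\ln n)$, there is a set of $L$ values on which every monotone unifier with polynomially many queries has approximation ratio at least $(1-o(1))L$, even when $c=1+n^{-1/300}$. This is tight, since $2L$ queries suffice for ratio $cL$.
2. A fair coin between the two algorithms gives a universally truthful $2c$-approximation. In this query model, one random bit therefore separates the ratio $2+o(1)$ from the ratio $\Omega(\ln\ln n/\ln\ln\ln n)$.

## 1 Introduction

Algorithmic mechanism design [11] deals with optimization problems whose input is held by self-interested agents. Suppose each agent has one private number, its value for being served. A deterministic algorithm can then underlie a truthful mechanism exactly when it is *monotone*: an agent who is served is still served after raising its value. One would like to build monotone algorithms from monotone parts.

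The simplest construction runs two algorithms and returns the better output. Mu'alem and Nisan [10] proved that this preserves monotonicity if both algorithms are also *bitonic*, a condition on how the value of the output responds to a change in one bid. Azar and Gamzu [2] exhibited two natural knapsack algorithms for which the construction fails, and developed a unification framework that needs no bitonicity. Their framework splits the agents into disjoint sub-instances, each with its own monotone approximation algorithm, and chooses among these by solving linear programs.

We ask how far unification can be extended. Suppose we know only that two algorithms are monotone and that the better of them is always good. A randomized mechanism can toss a coin between them and lose a factor of two. We show that a deterministic black-box mechanism with polynomially many queries must lose an unbounded factor.

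### 1.1 Our results

**A lower bound for unification.** We allow a unifier to make $n^{(\ln n)^{1/4}}$ adaptive queries and to use unlimited computation. It may run the two algorithms on valuations of its own choice, test any set for feasibility, and output any feasible set. It must be monotone whenever both algorithms are monotone and the better of them is a $(1+n^{-1/300})$-approximation. For $2\le L\le\ln\ln n/(5\ln\ln\ln n)$, we construct $L$ values on which its ratio is at least $(1-o(1))L$. The statement is Theorem 4.1, and the proof occupies Sections 4 and 5.

**A matching unifier.** When there are $L$ possible values and the better algorithm is a $c$-approximation, a simple unifier attains ratio $cL$. Thus the optimal ratio in the above setting is $(1\pm o(1))L$. This unifier never uses the monotonicity of the two algorithms, so in the worst case their monotonicity is of no help. It appears in Section 3.

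**The value of one random bit.** On the same instances, one coin toss gives a universally truthful $(2+o(1))$-approximation. We obtain an unbounded query-model separation between deterministic and universally truthful mechanisms for single-parameter packing problems (Corollary 5.3).

**Scope.** Our two algorithms serve the same agents, and neither is promised to be good alone. They are oracles, and we do not claim that they run in polynomial time. The unifier sees the constraints only through feasibility tests, and is not given a linear relaxation. The case in which each algorithm approximates its own sub-instance, as in [2], is not covered by the lower bound.

### 1.2 Related work

Briest, Krysta and Vöcking [5] used bitonicity to obtain monotone approximation schemes. Babaioff, Lavi and Pavlov [3] made an arbitrary algorithm truthful by raising prices, at a loss logarithmic in the ratio of the extreme values. Christodoulou, Gkatzelis and Schoepflin [7] gave a deterministic $O(\log n)$-approximate clock auction for every downward-closed problem, using a black-box solver. Section 3 applies the same ascending-price idea, and is included to fix the leading constant.

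The closest lower bounds concern black boxes that are not monotone. Chawla, Immorlica and Lucier [6] proved a polynomial loss, using constraints that are not downward closed. For downward-closed constraints, Suksompong [12] ruled out preserving a constant fraction of the algorithm's welfare at every input. His lower bound for the approximation ratio applies only to transformations whose queries stay near their input. Banihashem, Hajiaghayi and Lucier [4] proved an additive loss in expected welfare. None of these results gives an unbounded loss in the approximation ratio for packing problems. Our theorem gives such a loss for deterministic mechanisms, even when the black box comes decomposed into two truthful parts.

Dobzinski [8] separated deterministic mechanisms from a universally truthful 2-approximation in a multi-parameter setting. For single-parameter agents, Afshinmehr et al. [1] give a tight separation of this kind within the class of clock auctions. Their lower bound for randomized clock auctions uses tiers of increasingly rare and valuable agents, each contributing equally to the optimum. Our distribution of values has the same shape. Hiding feasible sets behind random oracle answers follows [6, 12]. The observation that a run is independent of random data it never reads is standard, and is used similarly in [4].

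## 2 Preliminaries

This section fixes the model. We use the following notation.

- For a vector $u$ and a set $Y$ of agents, $u(Y)=\sum_{i\in Y}u_i$. The indicator vector of $Y$ is $1_Y$.
- An *instance* is a nonempty downward-closed family $\mathcal F\subseteq 2^{[n]}$ of feasible sets, and $\mathrm{OPT}(q)=\max_{Y\in\mathcal F}q(Y)$. In a packing integer program with choices, the sets of agents that can be served together form such a family. Conversely, $\mathcal F$ is described by the packing constraints $\sum_{i\in Y}x_i\le |Y|-1$ for $Y\notin\mathcal F$.
- An *algorithm* is a map $M:\mathbb R_+^n\to\mathcal F$. It is *monotone* if $i\in M(q)$ remains true when $q_i$ alone is increased.

**Definition 2.1.** A *$c$-pair* consists of an instance $\mathcal F$ and monotone algorithms $M_0,M_1$ such that $\max_j q(M_j(q))\ge \mathrm{OPT}(q)/c$ for all $q\in\mathbb R_+^n$.

**Definition 2.2.** A *unifier* for a finite set $V$ of positive values is a deterministic procedure that receives $v\in V^n$, makes adaptive queries, and outputs a set of agents. A query is either a *call*, which returns $M_j(q)$ for a chosen $j$ and $q\in\mathbb R_+^n$, or a *test*, which tells whether a chosen set is feasible. The unifier is *valid* on a pair if its outputs are feasible and form a monotone rule on $V^n$.

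**Theorem 2.3.** ([10]) *A deterministic allocation rule can be completed by payments to a truthful mechanism if and only if it is monotone.*

We also use Hoeffding's inequality [9]. A sum of $p$ independent variables with values in $[0,w]$ deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/(pw^2))$.

## 3 A Unifier for Few Values

In this section, we prove the upper bound. Let $V=\{\nu_1>\dots>\nu_L\}$. An agent of value $\nu_a$ is said to have *level* $a$.

**Algorithm 1** Level-Select$(v)$

1. **for** $a=L$ down to $1$ **do**
2. &emsp; Let $X_a=\{i:v_i\ge\nu_a\}\setminus(W_{a+1}\cup\dots\cup W_L)$
3. &emsp; Let $W_a$ be the larger of $M_0(1_{X_a})\cap X_a$ and $M_1(1_{X_a})\cap X_a$
4. **return** the set $W_a$ that maximizes $v(W_a)$

All ties are broken by index.

**Theorem 3.1.** *Level-Select makes $2L$ calls. On every $c$-pair, it is valid and has approximation ratio at most $cL$.*

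*Proof.* The sets $W_a$ are feasible and disjoint. Suppose a member of the returned set $W_a$ raises its value. It already passed the thresholds $\nu_L,\dots,\nu_a$, and it is excluded from the later rounds. Hence no set changes, and $W_a$ is returned again.

Let $S$ be optimal. Then $|S\cap X_a|\le c|W_a|$ for each $a$. An agent of level $a$ that lies in none of $W_1,\dots,W_L$ belongs to $X_a\setminus W_a$. Therefore
$$v(S)\le\sum_a\Big(v(S\cap W_a)+\nu_a\big(c|W_a|-|S\cap W_a|\big)\Big)\le c\sum_a v(W_a),$$
where the last inequality holds because every member of $W_a$ has value at least $\nu_a$. ∎

## 4 Hard Pairs of Monotone Algorithms

In this section, we construct the pairs used to prove our main result.

**Theorem 4.1.** *Fix $\epsilon>0$, let $n$ be sufficiently large, and let $2\le L\le \ln\ln n/(5\ln\ln\ln n)$. There is a set $V$ of $L$ values with the following property. If a unifier for $V$ makes at most $Q=n^{(\ln n)^{1/4}}$ queries and is valid on all $(1+n^{-1/300})$-pairs, then for some such pair and some $v\in V^n$, its output has value less than $(1+\epsilon)\mathrm{OPT}(v)/L$.*

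The idea is as follows. A call sorts the agents into $L$ classes, and a good answer serves a random fraction of each class, with a larger fraction for better classes. A random colour determines which algorithm gives the good answer. That algorithm serves only agents whose every promotion to a better class flips the colour. It keeps serving such an agent after the promotion, but by then its answer is nearly worthless.

We cannot make all these random answers feasible, since they would then be far from optimal. We make feasible only those near the calls of the unifier, and extend the two algorithms to all other valuations.

### 4.1 The random sets

**Parameters.** Put
$$K=\lceil(\ln\ln n)^2\rceil,\qquad R=\lfloor n^{1/(200L)}\rfloor,\qquad J=\lceil n^{1/200}\rceil,\qquad k=\lceil 3(\ln n)^{1/4}\rceil .$$
Let $m$ be the largest multiple of $1+R+\dots+R^{L-1}$ that is at most $\sqrt n$, so $m=(1-o(1))\sqrt n$. We use $m$ *blocks* of $m$ agents each. The other agents belong to no feasible set, always have the lowest value, and are ignored from now on.

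Define integers $b_a=b_1R^{a-1}$ by $b_1+\dots+b_L=m$, and let
$$\alpha_a=\frac{K^{L-a}}J,\qquad \nu_a=\frac1{mb_a\alpha_a},\qquad \Delta=\lceil m^{1.8}\rceil,\qquad s=\lfloor\Delta/\alpha_1\rfloor .$$
The value set is $V=\{\nu_1>\dots>\nu_L\}$. The following estimates, like all later ones, are uniform in $L$:
$$K^L\le\sqrt{\ln n},\quad \frac LK=o(1),\quad b_1=\Omega(m^{0.99}),\quad \frac{s}{mb_1}=O(m^{-0.18}),\quad s\nu_1=o(1).\tag{1}$$
A probability is *negligible* if it is at most $\exp(-m^{\Omega(1)})$.

**Patterns.** A *ranking* $\sigma$ orders the agents within each block. The first $b_1$ agents of a block form its *class* 1, the next $b_2$ form its class 2, and so on. The resulting vector $z=(z_i)$ of classes is the *pattern* of $\sigma$. For a nonnegative vector $u$, put
$$f_z(u)=\sum_i\alpha_{z_i}u_i,\qquad F(u)=\max_z f_z(u).$$
The maximum is attained by ranking every block by decreasing $u$.

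Given $\sigma$, let $z^{i,a}$ be the pattern obtained by moving agent $i$ to a position in class $a$, keeping the order of the others. It does not depend on the position chosen within that class, and $z^{i,z_i}=z$. Call the first and last agent of each class in each block *extreme*. Apart from $i$, the move changes the classes of at most $L-1$ agents, all of them extreme.

**Coins.** Every pattern $z$ has a colour $g(z)\in\{0,1\}$ and, for each block $t$, a number $\xi_t(z)\in\mathbb Z_J$. These *coins* are uniform and independent. Fix disjoint sets $P_1,\dots,P_L\subseteq\mathbb Z_J$ and subsets $P'_a\subseteq P_a$ with
$$|P_a|=2^{a-1}K^{L-a},\qquad |P_a'|=K^{L-a}.$$
Let $P=\bigcup_aP_a$ and $\pi=|P|/J$. Then $1/J\le\pi\le2\alpha_1$.

Let $\sigma$ have pattern $z$, and write $t(i)$ for the block of $i$. Agent $i$ is *triggered at $a$* if
$$\xi_{t(i)}(z^{i,a})\in P_a\quad\text{and}\quad g(z^{i,a'})\ne g(z^{i,a})\ \text{ for all }a'<a .$$
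Define
$$\begin{aligned}
A(\sigma)&=\{i: i\text{ is triggered at }z_i\},\\
B(\sigma)&=\{i: i\text{ is triggered at some }a>z_i\},\\
C_r(z)&=\{i:\xi_{t(i)}(z)+r\in P'_{z_i}\}\qquad(r\in\mathbb Z_J).
\end{aligned}$$
As $\sigma$ ranges over the rankings with pattern $z$, these are the *sets of $z$*. The sets $A(\sigma)$ and $C_r(z)$ are *full*, and the sets $B(\sigma)$ are *thin*.

Every full set has a *shift* $r$, equal to $0$ for $A(\sigma)$, such that all its members lie in blocks $t$ with $\xi_t(z)+r\in P$. Also, for every outcome of the coins,
$$\frac1J\sum_r u(C_r(z))=f_z(u).\tag{2}$$

Let $S_j(\sigma)=A(\sigma)$ if $j=g(z)$, and $S_j(\sigma)=B(\sigma)$ otherwise.

**Lemma 4.2.** *If $i\in S_j(\sigma)$, this remains true when $i$ is moved forward in $\sigma$.*

*Proof.* A trigger at $a=z_i$ has $g(z^{i,a})=g(z)$, and a trigger at $a>z_i$ has $g(z^{i,a})\neq g(z)$. Thus $i\in S_j(\sigma)$ exactly when $i$ is triggered at some $a\ge z_i$ with $g(z^{i,a})=j$. Moving $i$ forward changes none of the patterns $z^{i,a}$ and does not increase $z_i$. ∎

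### 4.2 Hulls

The sets of nearby patterns depend on common coins. We enlarge any small collection of patterns so that every pattern left outside shares few coins with it.

Two distinct patterns are *adjacent through block $t$* if they agree outside that block and differ on at most $L$ agents. Let $d$ be the resulting graph distance. It is the sum of the distances within the blocks. A ball of radius one contains at most $m(mL)^L\le m^{2L}$ patterns. We write $z[t]$ for the restriction of $z$ to block $t$.

Put $\mu=m^{-1/4}$, $\rho=8k$ and $\gamma=(1+1/\rho)\mu$. For a set $X$ of at most $m^k$ patterns, define
$$\Phi(o)=\sum_{x\in X}\mu^{d(o,x)},\qquad H(X)=\{z:\ \Phi(o)\gamma^{d(z,o)}\ge1\text{ for some pattern }o\}.$$
The *hull* $H(X)$ contains $X$ and grows with $X$. For $z\notin H(X)$, block $t$ is *touched at $z$* if some $y\in H(X)$ satisfies $d(y,z)\le2$ and $y[t]\ne z[t]$.

**Lemma 4.3.** *At most $N=m^{19kL}$ patterns lie within distance one of $H(X)$. At every $z\notin H(X)$, at most $m^{0.6}$ blocks are touched.*

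*Proof.* Suppose $o$ witnesses $y\in H(X)$. Since $\gamma\le\sqrt\mu$, we have $1\le m^k\mu^{(d(o,X)+d(y,o))/2}$. Hence $d(o,X)+d(y,o)\le\rho$. The first assertion follows from $m^k\cdot m^{2L(\rho+1)}\le N$.

Now fix $z\notin H(X)$, so that $\Phi(z)<1$. Let $w_t$ be the sum of $\mu^{d(z,x)}$ over $x\in X$ with $x[t]\ne z[t]$. Splitting at distance $\rho$ gives
$$\sum_tw_t\le\sum_{x\in X}d(z,x)\mu^{d(z,x)}\le\rho\,\Phi(z)+m^k\rho\mu^\rho\le\rho+1 .$$

Suppose $t$ is touched because of $y$, and let $o$ witness $y\in H(X)$. Put $h=d(z,o)$. Then $d(y,o)<h\le d(y,o)+2\le\rho+2$, and so $\Phi(o)\gamma^{h-2}\ge1$.

We have $o[t]\ne z[t]$. Otherwise, passing from $z$ to $y$ would increase the distance to $o$ by at least one in block $t$, and decrease it by at most one elsewhere, contrary to $d(y,o)<h$.

Write $\Phi(o)=\Phi_=+\Phi_{\ne}$, according to whether $x[t]=z[t]$. Obtain $o'$ from $o$ by replacing $o[t]$ with $z[t]$. Since $z\notin H(X)$,
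$$1>\Phi(o')\gamma^{d(z,o')}\ge\mu^{-1}\Phi_=\gamma^{h-1}=(1+1/\rho)\Phi_=\gamma^{h-2}.$$
It follows that $\Phi_{\ne}\gamma^{h-2}>1/(\rho+1)$. By the triangle inequality,
$$w_t\ge\mu^h\Phi_{\ne}>\frac{\mu^2(1+1/\rho)^{2-h}}{\rho+1}\ge\frac{\mu^2}{e(\rho+1)} .$$
So at most $e(\rho+1)^2\sqrt m\le m^{0.6}$ blocks are touched. ∎

The coins *attached* to a pattern $y$ are $g(y')$ and $\xi_t(y')$, where $t$ is any block and $y'$ either equals $y$ or is adjacent to $y$ through $t$. They determine all the sets of $y$.

**Definition 4.4.** A pattern $z$ is *typical* for a vector $u$ with entries in $[0,1]$ if the following holds for every $a$. Let $u'$ be obtained from $u$ by zeroing the agents with $z_i<a$. Then
$$|u'(G)-f_z(u')|\le\Delta\ \text{ for every full set $G$ of $z$},$$
$$u'(G)\le\tfrac2Kf_z(u')+\Delta\ \text{ for every thin set $G$ of $z$}.$$

**Lemma 4.5.** *Fix $X$, a pattern $z\notin H(X)$, and $u$. Given any values of the coins attached to $H(X)$, the pattern $z$ is typical for $u$ with probability at least $1-e^{-\sqrt m}$.*

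*Proof.* Let $t$ be untouched at $z$. The coin $\xi_t(z)$ is not attached to the hull, since no pattern of the hull is adjacent to $z$ through $t$. No coin of a pattern $z'$ adjacent to $z$ through $t$ is attached either. Indeed, a pattern $y\in H(X)$ within distance one of $z'$ would satisfy $y[t]=z[t]\neq z'[t]$. It would then agree with $z'$ outside $t$, which gives $y=z$.

Fix $a$ and condition on $g(z)$. Zero $u'$ on the touched blocks. This changes each quantity in Definition 4.4 by at most $m^{1.6}$.

Each of the variables $u'(C_r(z))$, as well as
$$\Sigma=\sum_i2^{1-z_i}u'_i\,\mathbf 1[\xi_{t(i)}(z)\in P_{z_i}],$$
has mean $f_z(u')$ and is a sum of $m$ independent terms in $[0,m]$. Each deviates by more than $\Delta/4$ with probability at most $2\exp(-m^{0.6}/8)$.

Now condition on all the coins $\xi_t(z)$. The sets $A(\sigma)$ and $B(\sigma)$ depend on $\sigma$ only through $z$ and the choice of first and last agents of the classes. There are at most $m^{2Lm}$ such choices. Fix one, and disregard its $2Lm$ extreme agents.

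For the remaining agents, the patterns $z^{i,a'}$ with $a'\ne z_i$ are all distinct, because $i$ is the only non-extreme agent whose class changes. Membership in $A(\sigma)$, and likewise in $B(\sigma)$, is therefore independent across the remaining agents of the untouched blocks. Moreover,
$$\Pr[i\in A(\sigma)]=2^{1-z_i}\mathbf 1[\xi_{t(i)}(z)\in P_{z_i}],\qquad \Pr[i\in B(\sigma)]\le\sum_{a'>z_i}\alpha_{a'}\le\frac{2\alpha_{z_i}}K .$$
Each of the two weighted sums deviates from its mean by more than $\Delta/4$ with probability at most $2\exp(-m^{1.6}/8)$. The mean of the first is within $2Lm$ of $\Sigma$.

All the errors together are less than $\Delta$. A union bound over $a$, $r$ and the choices of extreme agents completes the proof. ∎

### 4.3 From a hull to a pair

Fix the coins and a nonempty hull $H$. The instance $\mathcal F_H$ consists of all $Y$ with $|Y|\le s+4\Delta$, together with all $Y$ such that $|Y\setminus G|\le s+\Delta$ for some set $G$ of some pattern in $H$.

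Given $q$, order all agents by decreasing value, breaking ties by index. Let $T$ be the first $s$ agents and let $\tau$ be the smallest value in $T$. Obtain $\bar q$ from $q$ by zeroing $T$. Let $\sigma$ rank each block by decreasing $\bar q$, again breaking ties by index. We call its pattern the *pattern of $q$*.

A *candidate* of a pattern $y$ is a set $Y\supseteq T$ with $|Y\setminus G|\le s$ for some set $G$ of $y$. It is *conspicuous* if
$$\bar q(Y)\ge F(\bar q)\qquad\text{and}\qquad\bar q(Y)>4\Delta\tau+\min\{\bar q(G'):G'\text{ is a full set of }y\}.\tag{3}$$

**Algorithm 2** $M^H_j(q)$

1. **if** some pattern of $H$ has a conspicuous candidate **then** let $I$ be such a candidate with the largest $\bar q(I)$
2. **else** let $I=T\cup S_j(\sigma)$
3. Let $Y^*$ maximize $\bar q$ over all candidates of patterns of $H$
4. Let $E=\{i:z^{i,a}\in H\text{ for some }a\}$, where $z^{i,a}$ is defined from $\sigma$
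5. **return** $(I\cap E)\cup(Y^*\setminus E)$

Ties are broken by a fixed order on sets. If the pattern of $q$ is in $H$, then $E$ contains every agent and the output is $I$.

**Lemma 4.6.** *For every outcome of the coins, $(\mathcal F_H,M_0^H,M_1^H)$ is a $(1+n^{-1/300})$-pair.*

*Proof.* We check the three requirements in turn.

**Claim I: the outputs are feasible.** If the pattern of $q$ is in $H$, the output is a candidate of a pattern of $H$. Otherwise $E$ lies in touched blocks, so $|E|\le m^{1.6}\le\Delta$. The output then differs from $Y^*$ in at most $\Delta$ agents.

**Claim II: both algorithms are monotone.** Let a served agent $i$ strictly raise its value. Every output contains $T$, so assume $i\notin T$ after the raise. Then $T$, $\tau$, the candidates and the membership of $i$ in $E$ are unchanged, and $\bar q$ changes only at $i$.

Candidates containing $i$ gain the full increment, and the others gain nothing. Hence $i\in Y^*$ is preserved. The right-hand sides in (3) do not decrease, and gain at most the increment. So a conspicuous candidate containing $i$ stays conspicuous, and no candidate missing $i$ becomes conspicuous.

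Suppose $i\in I$ before the raise. If $I$ came from line 1, it is now strictly better than every conspicuous candidate missing $i$. If it came from line 2, then either line 2 is used again and Lemma 4.2 applies, or every conspicuous candidate contains $i$. In all cases $i\in I$ is preserved.

**Claim III: the better output is nearly optimal.** A feasible set has at most $s+4\Delta$ agents outside some set $G$ of a pattern in $H$. Adding to $G$ the first $s$ agents outside it gives a candidate, and every further agent has value at most $\tau$. Thus
$$\mathrm{OPT}(q)\le q(T)+\bar q(Y^*)+4\Delta\tau .$$

If the pattern of $q$ is outside $H$, each output has $\bar q$-value at least $\bar q(Y^*)-\Delta\tau$. Suppose instead that this pattern, $z$, is in $H$. By (2), every candidate with $\bar q$-value above $F(\bar q)+4\Delta\tau$ is conspicuous. If line 1 is used, it follows that $\bar q(I)\ge\bar q(Y^*)-4\Delta\tau$.

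If line 2 is used, then $\bar q(Y^*)\le F(\bar q)+4\Delta\tau$. By (2), some candidate $T\cup C_r(z)$ has $\bar q$-value at least $f_z(\bar q)=F(\bar q)$. It is not conspicuous, so $\bar q(A(\sigma))\ge F(\bar q)-4\Delta\tau$. Algorithm $g(z)$ returns $T\cup A(\sigma)$.

In every case the better output has value at least $\mathrm{OPT}(q)-12\Delta\tau$. It also has value at least $q(T)\ge s\tau$. The ratio is at most $1+12\Delta/s=1+O(\alpha_1)\le1+n^{-1/300}$. ∎

## 5 The Lower Bound

In this section, we prove Theorem 4.1. We run the unifier against the random sets, show that these runs are almost always runs on a genuine pair, and bound their expected value.

Throughout, $v$ is drawn independently of the coins, and each agent independently has level $a$ with probability $b_a/m$. A valuation is *balanced* if every block has between $(1-1/K)b_a$ and $2b_a$ agents of level $a$, for every $a$. By Hoeffding's inequality, $v$ is balanced except with negligible probability.

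### 5.1 Simulating a unifier

At the cost of two queries, assume that the unifier begins by calling $M_0(v)$ and ends by testing its output. If it receives answers that no pair could give, let it stop within the same budget with an arbitrary output.

The *simulation* on $v$ maintains the set $X$ of patterns of the calls made so far, including the current call. It answers each query according to the pair of Lemma 4.6 for $H(X)$. Let $U(v)$ be its output. This depends only on $v$ and the coins.

Consider the $m^2+1$ simulations on $v$ and on the valuations obtained by setting one agent's level to 1. Together they make at most $m^k$ calls. Let $Z$ be the hull of the patterns of all these calls. Call $v$ *good*, for the given coins, if:

- $v$ is balanced;
- every answer in these simulations agrees with the pair $(\mathcal F_Z,M_0^Z,M_1^Z)$;
- every pattern of $Z$ is typical for $v/\nu_1$ and for the indicator of the level-1 agents of $v$.

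**Lemma 5.1.** *The valuation $v$ is good except with negligible probability.*

*Proof.* Fix $v$ and one of the simulations. Perform it first and the others afterwards. Maintain the hull of all calls so far, and expose the attached coins whenever this hull grows. All answers depend only on exposed coins.

When a pattern enters the hull, its identity is determined by the coins exposed earlier. So Lemma 4.5 applies to it and to any vector already determined. We use the two vectors in the definition of goodness, the vectors $\bar q/\tau$ and $1_T$ of every earlier call with $\tau>0$, and the indicator of every set tested earlier. There are $\exp((\ln m)^{O(1)})$ combinations of a first simulation, a pattern and a vector. Except with negligible probability, typicality holds for all of them.

Consider a query of the first simulation, answered using a hull $H\subseteq Z$. Every $y\in Z\setminus H$ enters later, and is therefore typical for the vectors of this query.

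Suppose the query is a call. Its pattern is in $H$, so it suffices to show that $y$ has no conspicuous candidate. This is immediate if $\tau=0$, as then $\bar q=0$. Otherwise let $Y$ be a candidate arising from a set $G$ of $y$. We have
$$|Y\setminus(G\cup T)|\le s-|T\setminus G|=|G\cap T|\le\alpha_1s+\Delta\le2\Delta .$$
Hence $\bar q(Y)\le f_y(\bar q)+3\Delta\tau\le\bar q(G')+4\Delta\tau$ for every full set $G'$ of $y$. So (3) fails.

Suppose the query tests $Y$, and $|Y\setminus G|\le s+\Delta$ for a set $G$ of $y$. Typicality gives $|Y|\le s+2\Delta+\alpha_1|Y|$. This implies first $|Y|\le2s$, and then $|Y|\le s+4\Delta$. So $Y$ is already in $\mathcal F_H$. ∎

### 5.2 Neighbouring inputs cannot coordinate

A winner who raises its value must be served again. The next lemma shows that the unifier can almost never arrange this by placing the agent in a class better than its original level. The difficulty is that the two runs can inspect each other's answers and choose among many sets. We use a random walk to reach two inputs that are too far apart for this.

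Consider any deterministic procedure that, given a valuation $w$, adaptively *reads* at most $N$ patterns and learns all their coins. It outputs a pattern $\zeta(w)$ that it has read and a shift $r(w)$. Block $t$ is *open at $w$* if $\xi_t(\zeta(w))+r(w)\in P$.

Let $i$ be a uniformly random agent, let $t$ be its block, and let $v^a$ be $v$ with the level of $i$ set to $a$. Then $(v^a,i)$ is distributed as $(v,i)$ conditioned on $i$ having level $a$. In particular, events that are negligible for $v$ are negligible for $v^a$.

**Lemma 5.2.** *Let $\delta=1/(KJ)$. For every such procedure and every $a\ge2$,*
$$\Pr\big[\,t\text{ is open at both }v^1\text{ and }v^a,\ \text{ and }\ \zeta(v^1)_i<a\,\big]\le\delta .$$

*Proof.* We begin with a bound for a single input.

**Claim I.** *Fix $w$. For each pattern $z$, let $\Gamma(z)$ be a set of blocks determined by the coins of the other patterns. The expected number of blocks of $\Gamma(\zeta(w))$ that are open at $w$ is at most $\pi\,\mathbb E|\Gamma(\zeta(w))|+2m^{0.6}$.*

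Whether $z$ is read is also determined by the coins of the other patterns. Condition on those coins. For a fixed shift $r$, the number of $t'\in\Gamma(z)$ with $\xi_{t'}(z)+r\in P$ exceeds $\pi|\Gamma(z)|+m^{0.6}$ with probability at most $2\exp(-2m^{0.2})$. Since $\sum_z\Pr[z\text{ is read}]\le N$, the probability of such an excess for some read pattern and some shift is negligible. This proves the claim.

Taking $\Gamma$ to be all blocks shows that $t$ is open at $v$ with probability at most $2\pi$. The density of $(t,v^a)$ relative to $(t,v)$ is the number of level-$a$ agents in block $t$, divided by $b_a$. This is at most 2 on balanced valuations. Therefore $t$ is open at $v^a$ with probability at most $5\pi$, and the same holds at $v^1$.

Assume from now on that the lemma fails.

**The graph.** Let $\Omega$ be the set of agents of block $t$ having level 1 or $a$ in $v^1$. Let $W\subseteq\Omega$ be those of level 1, and put $h=|W|$. The *context* consists of the coins, $t$, $\Omega$, $h$ and the levels outside $\Omega$. It determines whether $v^1$ is balanced.

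Given the context, identify a subset of $\Omega$ with the valuation in which its members have level 1 and the rest of $\Omega$ has level $a$. Form the bipartite inclusion graph between the $h$-subsets and the $(h-1)$-subsets of $\Omega$. It is biregular, and $(v^1,v^a)=(W,W\setminus\{i\})$ is a uniformly random edge. Mark the edges for which the event of the lemma holds.

Put $\lambda=1/(40K^L)$. As long as some vertex has a positive fraction, smaller than $\lambda$, of its edges marked, unmark those edges. Each vertex is treated at most once, and only if $t$ is open at it. The total probability lost is thus at most $10\pi\lambda\le\delta/2$. Consequently, with probability at least $\delta/3$, the valuation $v^1$ is balanced and $W$ still has a marked edge.

**The walk.** Put $\ell=4000kL^2$ and $D=4\ell/\lambda$. By (1), $D\le(\ln n)^{3/4+o(1)}$. Start at $W_0=W$. For $0\le j<D$, remove a uniformly random agent $i_j$ from $W_j$. Then add a uniformly random agent of $\Omega\setminus(W_j\setminus\{i_j\})$ to obtain $W_{j+1}$. This walk ignores the coins. Given the context, it is stationary and reversible.

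Let $\mathcal E_j$ be the event that:

- $v^1$ is balanced;
- $t$ is open at both $W_j$ and $W_D$;
- at least $\ell$ terms of the sequence $i_0,\dots,i_{D-1}$ have class smaller than $a$ in $\zeta(W_j)$.

**Claim II.** $\Pr[\bigcup_{j<D}\mathcal E_j]\ge(\delta/3)(\lambda^2/2)^D$.

Suppose $v^1$ is balanced and $W_0$ has a marked edge. Let $O_j$ be the set of agents whose removal from $W_j$ follows a marked edge. While the walk follows marked edges, $|O_j|\ge\lambda h$. All members of $O_j$ have class smaller than $a$ in $\zeta(W_j)$.

Maintain a set $\Lambda$, initially empty. On reaching $W_j$, if less than half of $O_j$ lies in $\Lambda$, call $j$ *new* and add $O_j$ to $\Lambda$. In either case, at least half of $O_j$ now lies in $\Lambda$. With conditional probability at least $\lambda^2/2$, the agent $i_j$ lies in $O_j\cap\Lambda$ and the following addition uses a marked edge.

Suppose this happens at all $D$ steps. Each new index adds more than $\lambda h/2$ agents to $\Lambda$, while $|\Lambda|\le h+D\le2h$. So there are at most $4/\lambda$ new indices. One of them, $j$, has at least $\lambda D/4=\ell$ terms of the sequence in $O_j$. Then $\mathcal E_j$ holds, which proves the claim.

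**Claim III.** $\Pr[\mathcal E_j]\le7\pi^2$ *for each $j<D$.*

First consider the part of $\mathcal E_j$ in which the procedure reads $\zeta(W_j)$ on input $W_D$. Condition on a balanced context and on $W_D$. This fixes the patterns read, of which there are at most $N$. In the reversed walk, each term of the sequence $i_{D-1},\dots,i_0$ is chosen uniformly from at least $b_a/2$ agents. A fixed pattern gives class smaller than $a$ to at most $2b_a/R$ agents of block $t$. This part therefore has probability at most
$$N\binom D\ell\Big(\frac4R\Big)^\ell\le m^{19kL}\,m^{-\ell/(200L)}\le\frac1m,$$
where we used $R/(4D)\ge m^{1/(200L)}$.

Now consider the part in which $\zeta(W_j)$ is not read on input $W_D$. The pair $(t,W_j)$ is independent of the coins and is distributed as $(t,v^1)$. At the cost of a factor 2, we may replace it by a uniform block $t$ and an independent valuation $w$ distributed as $v$.

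For every block $t'$, obtain $w^{(t')}$ from $w$ by $D-j$ steps of the walk in that block. If the block has no agent of level 1, leave $w$ unchanged. Each $w^{(t')}$ is distributed as $v$ and is independent of the coins. Let
$$\Gamma(z)=\{t':\ t'\text{ is open at }w^{(t')}\text{ and $z$ is not read on input }w^{(t')}\}.$$
For fixed valuations, this set does not depend on the coins of $z$. Also,
$$\mathbb E|\Gamma(\zeta(w))|\le\sum_{t'}\Pr[t'\text{ is open at }v]\le2\pi m .$$
By Claim I, the probability that $t$ lies in $\Gamma(\zeta(w))$ and is open at $w$ is at most $2\pi^2+2m^{-0.4}\le3\pi^2$. The two parts total at most $1/m+6\pi^2\le7\pi^2$, which proves the claim.

Claims II and III give $(\delta/3)(\lambda^2/2)^D\le7D\pi^2$. Since $D\ln(1/\lambda)=o(\ln m)$, the left side is $m^{-0.01-o(1)}$. The right side is $m^{-0.02+o(1)}$, a contradiction. ∎

### 5.3 Completing the proof

*Proof of Theorem 4.1.* Suppose the unifier is valid, and obtains at least $(1+\epsilon)\mathrm{OPT}(v)/L$, on all $(1+n^{-1/300})$-pairs and all $v\in V^n$.

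At the end of the simulation on $v$, choose a full set $G(v)$ of a pattern in its hull so as to minimize $|U(v)\setminus G(v)|$. Let $\zeta(v)$ and $r(v)$ be the pattern and shift of this set. By Lemma 4.3, this procedure reads at most $N$ patterns, so Lemma 5.2 applies. Every member of $G(v)$ lies in a block that is open at $v$.

**Claim I.** *If $v$ is good, then $v(U(v))\ge1+\epsilon/2$ and $|U(v)\setminus G(v)|\le2s$.*

Since $v$ is balanced, some pattern gives class $a$ to at least $(1-1/K)b_a$ agents of level $a$, for every $a$ and every block. Thus $F(v)\ge(1-1/K)L$. The first call puts the pattern of $v$ in $Z$. By (2), in the instance $\mathcal F_Z$,
$$\mathrm{OPT}(v)\ge F(\bar v)\ge F(v)-s\nu_1=(1-o(1))L .$$
The simulation is a run on the pair of $Z$, and the first assertion follows.

For any pattern $z$, the agents of level $a$ contribute at most $\nu_am\big(2b_a\alpha_a+\sum_{a'<a}b_{a'}\alpha_{a'}\big)\le3$ to $f_z(v)$. By typicality, a thin set of a pattern in $Z$, together with any $2s$ agents, has value at most $6L/K+(\Delta+2s)\nu_1=o(1)$.

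The final test succeeds, so $U(v)$ has at most $2s$ agents outside some set of a pattern in the simulation's own hull. That set cannot be thin. This proves the claim.

Let $p_a=\Pr[\zeta(v^1)_i=a]$, and note that $\sum_ap_a=1$.

**Claim II.** $\Pr[i\in U(v^a)]\le\alpha_a(p_a+2/K)+O(m^{-0.18})$.

We use the following identity. The probability of an event concerning $(v^a,i)$ equals the expected number of level-$a$ agents of $v$ for which it holds, divided by $mb_a$.

Except with negligible probability, $v^a$ and $v^1$ are good. Goodness of $v^a$ means that the simulations on $v^a$ and $v^1$ are runs on the same pair. By monotonicity, $i\in U(v^a)$ then implies $i\in U(v^1)$. Claim I, the identity and (1) give
$$\Pr[i\in U(v^a)]\le\Pr[i\in G(v^a)\cap G(v^1)]+O(m^{-0.18}).$$

Split the event on the right according to $\zeta(v^1)_i$. By Lemma 5.2, the part with $\zeta(v^1)_i<a$ has probability at most $\delta\le\alpha_a/K$. For the other part, typicality for the indicator of the level-1 agents gives
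$$\Pr[i\in G(v^1),\ \zeta(v^1)_i\ge a]\le\sum_{a'\ge a}\alpha_{a'}p_{a'}+O(m^{-0.18})\le\alpha_ap_a+\frac{\alpha_a}K+O(m^{-0.18}).$$
This proves the claim.

Finally, $mb_a\nu_a=1/\alpha_a\le J$. Hence
$$\mathbb E[v(U(v))]=\sum_a\frac{\Pr[i\in U(v^a)]}{\alpha_a}\le\sum_ap_a+\frac{2L}K+O(Lm^{-0.17})=1+o(1).$$
By Claim I and Lemma 5.1, the same expectation is at least $1+\epsilon/2-o(1)$. This is a contradiction. ∎

Recall that a randomized mechanism is *universally truthful* if it is a distribution over deterministic truthful mechanisms.

**Corollary 5.3.** *Consider mechanisms that access a $(1+n^{-1/300})$-pair through polynomially many calls and tests, and that must be feasible and truthful for every such pair. For a suitable finite set of values, there is a universally truthful $(2+o(1))$-approximation that uses one random bit, whereas every deterministic mechanism has approximation ratio $\Omega(\ln\ln n/\ln\ln\ln n)$.*

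*Proof.* Take the largest $L$ allowed in Theorem 4.1. The deterministic bound follows from that theorem and Theorem 2.3.

For the randomized mechanism, choose $j$ uniformly and serve $M_j(v)$. Charge each winner the smallest value in $V$ at which it would still win, which takes at most $nL$ further calls. Both outcomes of the coin are truthful mechanisms. The expected value is at least half of $\max_jv(M_j(v))$. ∎
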